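# On the effect of a pole in the activation function on the lengths of hidden layers in a deep network

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the lengths of the hidden vectors in a fully connected network of width $N$ with Gaussian weights and biases, when the activation function has a pole and the usual length map is infinite. We show that the normalized squared length in layer $\ell$ is $N^{e_\ell}$, where the exponents $e_\ell$ converge in probability to an orbit of a piecewise linear map. This map depends only on the order of the pole and the order of growth at infinity.

For activation functions of sublinear growth, outside a null set of these two orders, we also determine how the exponents behave at large depth: they are periodic, diffusive or chaotic. For $1/z$, and for every rational function that is bounded at infinity and has real poles, all of them simple, the exponents follow a reflected Brownian motion at depths of order $\log^2N$. At all greater depths, the exponent is asymptotically uniform on $[0,1]$.

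## 1 Introduction

The initial scale of the weights of a deep network is commonly chosen with the help of the length map of Poole et al. [21], which predicts the length of each hidden vector from that of the previous one. Long and Sedghi [18] proved this prediction for measurable, locally bounded activation functions $\phi$ of growth $\exp(o(z^2))$. They also showed that it fails for $\phi(z)=1/z$. Without biases, the nodes of the second layer are then Cauchy with scale $\sqrt N$, and so they diverge.

Their example ends at the second layer. But $1/z$ turns large inputs into small outputs, so the divergence might undo itself. We ask what the remaining layers do. The question also arises for rational activation functions [3, 20] and continued fraction networks [5], where poles are usually avoided or clipped.

We treat functions with a singularity of order $m>1/2$ and growth of order $d\ge0$ at infinity, and we write the normalized squared length in layer $\ell$ as $N^{e_\ell}$. Section 3 shows that, in a wide network, $e_1,e_2,\dots$ follow the orbit of $0$ under the *exponent map*
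$$F(e)=\max\{de,\;2m-1-me\}.$$

In Section 4 the depth grows with the width, with no upper limit on its rate. When $d<1$, an explicit number $\Lambda=\Lambda(m,d)$ separates three kinds of behavior.

- If $\Lambda<1$, the exponents settle on a cycle. Every period occurs.
- If $\Lambda=1$, they diffuse. This includes $1/z$, for which the exponents start as $0,1,0,1,\dots$ and become uniform on $[0,1]$ beyond depth $\log^2N$.
- If $\Lambda>1$, they are chaotic. Beyond depth $\log\log N$, every limit law of the exponent has a density, so that even the order of magnitude of the length is random. An example is $\phi(z)=|z|^{2/3}+z^{-2}$.

In the last case, our proof leaves out countably many curves in the $(m,d)$ plane. Section 5 turns to rational functions. It shows that a simple pole, however weak, can give the odd layers a finite, non-Gaussian limit in which the nodes remain dependent.

Other limit theorems for wide networks cover more architectures and more weight distributions, and supply rates of convergence [4, 8, 9, 19, 22], but they assume that $\phi$ is locally bounded. Stable limits have been obtained from heavy-tailed weights [2]. The lengths in ReLU networks become random when the depth is proportional to the width [10]. We know of no earlier limit theorem for activation functions with poles that goes past the second layer.

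Our proofs use several ideas from elsewhere. The analysis of one layer rests on the series representation of LePage, Woodroofe and Zinn [16]. For $1/z$ the variances form a random continued fraction, and the picture of its logarithm as a random walk between barriers is familiar from Dyson's disordered chain [6, 7]. When $d<1$, $F$ is a skew tent map, and the deterministic dynamics of such maps were classified by Ito, Tanaka and Nakada [11]. In the chaotic case we use the method of Lasota and Yorke [15], as in work on stochastic stability [1, 13], where periodic turning points are a known obstacle.

## 2 Preliminaries

### 2.1 Notation

We write $L=\log N$ and $[n]=\{1,\dots,n\}$. The letter $g$, with or without indices, denotes a standard Gaussian variable. Constants, including those in $O(\cdot)$ and $\asymp$, never depend on $N$ or on the layer. "With high probability" means with probability tending to $1$ as $N\to\infty$. The total variation of a function $\psi$ on $\mathbb R$ is $\operatorname{var}\psi$, and its variation on an interval $E$ is $\operatorname{var}_E\psi$.

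### 2.2 The network

Fix $\sigma_w,\sigma_b>0$ and an input $x_0\in\{-1,1\}^N$. For $\ell\ge1$, let
$$h_\ell=W_\ell x_{\ell-1}+b_\ell,\qquad x_\ell=\phi(h_\ell),$$
with $\phi$ applied to each component. The entries of the $N\times N$ matrices $W_\ell$ and of the vectors $b_\ell$ are independent centered Gaussians, with variances $\sigma_w^2/N$ and $\sigma_b^2$ respectively. Define
$$q_\ell=\frac1N\sum_{i=1}^Nh_{\ell,i}^2,\qquad e_\ell=\frac{\log q_\ell}{L}.$$

We may write $h_{\ell,i}=\sqrt{v_\ell}\,g_{\ell,i}$, where the $g_{\ell,i}$ are independent and
$$v_1=\sigma_w^2+\sigma_b^2,\qquad v_{\ell+1}=\sigma_b^2+\frac{\sigma_w^2}{N}\sum_{i=1}^N\phi(\sqrt{v_\ell}\,g_{\ell,i})^2.\tag{1}$$
Our proofs work with $u_\ell=(\log v_\ell)/L$.

### 2.3 Positive stable variables

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$. For $m>1/2$, the sum
$$S=\sum_{i\ge1}\Gamma_i^{-2m}$$
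is a positive stable variable of index $1/(2m)$. Both $\Pr(S>t)$ and $\Pr(S<1/t)$ are $O(t^{-1/(2m)})$.

By Kanter's representation [12], $S$ is distributed as the product of $E^{-(2m-1)}$, with $E$ exponential, and an independent positive variable. Hence $\log S$ has a density of bounded variation. When $m=1$, $S$ is distributed as $\pi/(2g^2)$, and $\log S$ has variance $\pi^2/2$.

## 3 Convergence of the exponents

**Definition 1.** Let $m>1/2$ and $d\ge0$. A measurable $\phi:\mathbb R\to\mathbb R$ has *type* $(m,d)$ if there are distinct points $p_1,\dots,p_r$ and a $\delta>0$ such that

(a) $\phi$ is bounded on every compact set that contains no $p_j$;

(b) $|z-p_j|^m|\phi(z)|=c_j+O(|z-p_j|^\delta)$ as $z\to p_j$, where the $c_j\ge0$ are not all zero;

(c) $|z|^{-d}|\phi(z)|=c_\pm+O(|z|^{-\delta})$ as $z\to\pm\infty$, where $c_++c_->0$ if $d>0$.

Every rational function with a real pole has a type, whatever values it is assigned at its poles. Here $m$ is the highest order of a real pole, and $d$ is the positive part of the difference between the degrees of the numerator and the denominator. Thus $1/z$ has type $(1,0)$. For any $\phi$ as in Definition 1, $\mathbb E\,\phi(\sqrt v g)^2=\infty$ for all $v>0$.

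Let $F(u)=\max\{du,\,2m-1-mu\}$ for $u\in\mathbb R$. Its two branches meet at the *turning point*
$$\tau=\frac{2m-1}{m+d}.$$
Define $\tilde e_1=0$ and $\tilde e_{\ell+1}=F(\tilde e_\ell)$.

**Theorem 1.** *If $\phi$ has type $(m,d)$ and $D=o(\log\log N)$, then $\max_{\ell\le D}|e_\ell-\tilde e_\ell|\to0$ in probability.*

The proof, like all of our proofs, starts from a description of a single layer. Define
$$\kappa(v)=\sigma_w^2\Big(\sqrt{2/\pi}\,\sum_jc_j^{1/m}e^{-p_j^2/(2v)}\Big)^{2m},\qquad\kappa=\lim_{v\to\infty}\kappa(v),$$
$$\lambda=\tfrac12\sigma_w^2(c_+^2+c_-^2)\,\mathbb E|g|^{2d}+\sigma_b^2\mathbf 1\{d=0\}.$$
Then $\lambda>0$. For $v\ge\sigma_b^2$, we have $\kappa(v)\asymp1$, $\kappa(v)\le\kappa$ and $\kappa(v)=\kappa+O(1/v)$. The following lemma is proved in Appendix A.

**Lemma 2.** *There are $\gamma>0$ and a function $R$ on $[\sigma_b^2,\infty)$, with $R(v)\asymp v^d$ and $R(v)=\lambda v^d(1+O(v^{-\gamma}))$, for which the following holds. On an extension of the probability space there are a filtration $(\mathcal F_\ell)$ and copies $S_\ell$ of $S$ such that $v_\ell$ is $\mathcal F_\ell$-measurable, while $S_\ell$ is $\mathcal F_{\ell+1}$-measurable and independent of $\mathcal F_\ell$. Given $\mathcal F_\ell$, with probability $1-O(N^{-\gamma})$, we have $q_\ell=(1+O(N^{-\gamma}))v_\ell$ and*
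$$v_{\ell+1}=(1+O(N^{-\gamma}))\Big(R(v_\ell)+\kappa(v_\ell)N^{2m-1}v_\ell^{-m}S_\ell\Big).\tag{2}$$

Put $\zeta_\ell=\log(\kappa S_\ell)$. A *window* is a set of at most $L^3$ consecutive layers, chosen independently of the network. It is *good* if each of its layers satisfies $|\zeta_\ell|\le\sqrt L$ and the two estimates of Lemma 2. By a union bound, a window is good with high probability, uniformly in its position.

In a good window $e_\ell-u_\ell=o(1)$, so it suffices to prove our results for $u_\ell$. Taking logarithms in (2) gives
$$u_{\ell+1}=F(u_\ell)+O(L^{-1/2}).\tag{3}$$

We will also need two finer forms of (2). Fix $\eta>0$. In a good window, if $u_\ell\ge\eta$, then
$$u_{\ell+1}=G_{\zeta_\ell}(u_\ell)+O(N^{-\gamma'}),\qquad G_\zeta(u)=\frac1L\log\big(\lambda N^{du}+e^\zeta N^{2m-1-mu}\big).\tag{4}$$
Here and below, $\gamma'$ is a positive constant that may depend on $\eta$. Away from $\tau$ one of the two terms dominates, and
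$$u_{\ell+1}=O(N^{-\gamma'})+\begin{cases}2m-1-mu_\ell+\zeta_\ell/L&\text{if }\eta\le u_\ell\le\tau-\eta,\\ du_\ell+(\log\lambda)/L&\text{if }u_\ell\ge\tau+\eta.\end{cases}\tag{5}$$

**Proof of Theorem 1.** We have $u_1=O(1/L)$, and $F$ is Lipschitz with constant $M=\max\{1,m,d\}$. If the window $[D]$ is good, (3) gives
$$\max_{\ell\le D}|u_\ell-\tilde e_\ell|=O(DM^DL^{-1/2}).$$
This tends to zero because $D=o(\log L)$. ∎

## 4 Three kinds of behavior at large depth

In this section $d<1$. We begin with some elementary properties of $F$.

The minimum of $F$ is $F(\tau)=d\tau$, and $F$ multiplies points above $\tau$ by $d$. Therefore the interval
$$I=[d\tau,F(d\tau)]$$
is mapped into itself, and every bounded set is mapped into $I$ by some iterate of $F$.

Let $s_0=0$ and $s_j=1+d^{-1}+\dots+d^{-(j-1)}$. When $d=0$, we read $d^0=1$ and $s_2=\infty$. Define the integer $k\ge1$ and the numbers $\Lambda$ and $\theta$ by
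$$s_{k-1}<m\le s_k,\qquad\Lambda=md^{k-1},\qquad\theta=s_{k-1}/m<1.$$

The coordinate $y=(\tau-u)/((1-d)\tau)$ turns $F$ into $f(y)=\min\{1+dy,\,1-my\}$, and turns $I$ into $[1-m,1]$. Direct iteration shows that, if $s_{j-1}\le my\le s_j$, then
$$f(y),\dots,f^{j-1}(y)\le0,\qquad f^j(y)=1-d^{j-1}(my-s_{j-1})\in[0,1].\tag{6}$$
Thus an orbit splits into excursions from $[0,1]$. An excursion has some length $j\le k$, and it multiplies distances by $md^{j-1}\ge\Lambda$.

Let $J=[\alpha,\beta]$ be the interval that corresponds to $\theta\le y\le1$, so that $\alpha=d\tau$ and $\beta=\tau-(1-d)\tau\theta$. By (6),
$$F^k(u)=\alpha+\Lambda(\beta-u)\qquad\text{for }u\in J.\tag{7}$$
If $k\ge2$, then $\beta<\tau$, while $F(J),\dots,F^{k-1}(J)$ lie in $[\tau,\infty)$.

**Theorem 3.** *Let $\phi$ have type $(m,d)$ with $d<1$. Let $D=D(N)$, and choose $\ell$ uniformly from $[D]$, independently of the network.*

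*(a) If $\Lambda<1$ and $D/\log\log N\to\infty$, then the law of $e_\ell$ converges to the uniform law on the $k$-cycle of $F$ through $(\alpha+\Lambda\beta)/(1+\Lambda)$.*

*(b) If $\Lambda=1$ and $D/\log^2N\to\infty$, then it converges to the average of the uniform laws on $J,F(J),\dots,F^{k-1}(J)$.*

*(c) If $\Lambda>1$, $\tau$ is not periodic under $F$, and $D/\log\log N\to\infty$, then it converges to the unique absolutely continuous $F$-invariant law on $I$. Moreover, for any deterministic $\ell=\ell(N)$ with $\ell/\log\log N\to\infty$, every subsequential limit law of $e_\ell$ has a bounded density.*

For any $k\ge2$, the choice $d=1/2$, $m=2^{k-1}-1/2$ falls under (a) with period $k$.

For each sequence of branches, $f^n(0)$ is an integer polynomial in $(m,d)$ with constant term $1$. The parameters excluded from (c) therefore lie on countably many algebraic curves. The function $|z|^{2/3}+z^{-2}$ has $\Lambda=4/3$. It is not excluded, since at $(m,d)=(2,2/3)$ each of these polynomials takes a value with an odd numerator.

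When $m=1$ we have $k=1$, $\Lambda=1$ and $I=J=[d/(1+d),\,1/(1+d)]$. In this case we describe the whole trajectory.

**Theorem 4.** *Let $\phi$ have type $(1,d)$ with $d<1$. Fix $\ell_0$ with $\tilde e_{\ell_0}\in J$; if $d=0$, we may take $\ell_0=1$. On every interval $[0,T]$, the process*
$$t\mapsto e_{\ell_0+2\lfloor tL^2/2\rfloor}$$
*converges in distribution to Brownian motion with variance $\pi^2/2$ per unit time, started at $\tilde e_{\ell_0}$ and reflected at the endpoints of $J$. Also, $e_\ell+e_{\ell+1}\to1$ in probability, uniformly for $\ell_0\le\ell\le TL^2$.*

*For any $\ell=\ell(N)$ with $\ell/L^2\to\infty$, the law of $e_\ell$ converges to the uniform law on $J$.*

We now prove these two theorems. In the lemmas, $\ell$ may be random and independent of the network, in which case its growth is understood in probability. The first lemma is proved in Appendix B.

**Lemma 5.** *If $\ell\to\infty$, then $\operatorname{dist}(u_\ell,I)\to0$ in probability.*

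When $\ell$ is uniform on $[D]$, the laws of $u_\ell$ and $u_{\ell+1}$ differ by at most $1/D$ in total variation. By Lemma 5 and (3), the laws in Theorem 3 are therefore tight, and every subsequential limit $\mu$ is an $F$-invariant law on $I$. It remains to identify $\mu$.

When $\ell/\log L\to\infty$, we will use the window from $\ell-H$ to $\ell$, where
$$H=\big\lfloor\min\{\ell/2,\sqrt L\}\big\rfloor.$$
It satisfies
$$H/\log L\to\infty,\qquad H\max\{1,m\}^HN^{-\gamma'}\to0.\tag{8}$$
So the window is long enough to magnify noise of size $1/L$, and too short to magnify the errors in (4) and (5).

### 4.1 Periodic

Suppose that $\Lambda\le1$. By (7), $F^k(J)\subseteq J$. Since $F^k(\beta)=\alpha=\min F$, continuity gives an $\eta_0>0$ such that
$$F^k([\alpha,\beta+\eta_0])\subseteq J.$$
Applying (3) in blocks of $k$ steps, we see that $J$ is a trap. That is, throughout a good window,
$$\alpha-o(1)\le u_j\le\beta+\eta_0\quad\Longrightarrow\quad\max_{i\ge1}\operatorname{dist}(u_{j+ki},J)=o(1).\tag{9}$$
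The errors do not accumulate, because (3) gives $u_{j+ki}\ge\alpha-O(L^{-1/2})$ for every $i\ge1$.

Let $A=J\cup F(J)\cup\dots\cup F^{k-1}(J)$. The next lemma shows that the noise drives every trajectory into the trap.

**Lemma 6.** *If $\Lambda\le1$ and $\ell/\log L\to\infty$, then $\operatorname{dist}(u_\ell,A)\to0$ in probability.*

**Proof.** If $k=1$, then $I\subseteq J$ and Lemma 5 applies. Let $k\ge2$.

We may assume that the window from $\ell-H$ to $\ell$ is good and that $u_{\ell-H}$ is within $o(1)$ of $I$. By (3), the $u_j$ in this window are then bounded, and are at least $\alpha-o(1)$. By (9), it suffices to bound the probability of the event that, in addition,
$$u_j>\beta+\eta_0\qquad\text{for all }\ell-H\le j\le\ell-k.$$

On this event, the $u_j$ with $j<\ell-k$ are bounded away from $0$. They are also bounded away from $\tau$, since $F(\tau)=\alpha$. Hence (5) applies to all of them.

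Call $j$ a *pole step* if $u_j<\tau$. By (3) and (6), the first pole step $s$ in the window is at most $\ell-H+k$. At a pole step we have $0<y<\theta$, so the next pole step follows within $k-1$ layers.

Let $n=\lfloor H/(2k)\rfloor$, and let $(j_1,\dots,j_n)\in[k-1]^n$ be the successive gaps between pole steps. By (5) and (8), $u_{s+j_1+\dots+j_n}$ is within $o(1)$ of an affine function of $\zeta_s$. This function is determined by the gaps, $u_s$ and $\zeta_{s+1},\zeta_{s+2},\dots$, and its slope has absolute value
$$\frac1{mL}\prod_{i=1}^nmd^{j_i-1}.$$
Since $u_{s+j_1+\dots+j_n}$ is bounded, each choice of gaps confines $\zeta_s$ to an interval. The total length of these intervals is at most
$$CL\Big(\sum_{j=1}^{k-1}\frac1{md^{j-1}}\Big)^n=CL\theta^n,$$
which tends to zero by (8).

Finally, $s$ is a stopping time. So $\zeta_s$ is independent of $u_s$ and $\zeta_{s+1},\zeta_{s+2},\dots$, and it has a bounded density. The event therefore has probability $o(1)$. ∎

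By Lemma 6, $\mu$ is carried by $A$ whenever $\Lambda\le1$. Each point of $A$ visits $J$ exactly once in every $k$ steps. The invariance of $\mu$ then implies that its restriction $\mu|_J$ is $F^k$-invariant, and that
$$\mu=\sum_{j=0}^{k-1}(\mu|_J)\circ F^{-j}.\tag{10}$$

**Proof of Theorem 3(a).** By (7), $F^k$ is a contraction of $J$ with fixed point $(\alpha+\Lambda\beta)/(1+\Lambda)$. So $\mu|_J$ is concentrated at this point, and (10) completes the proof. ∎

### 4.2 Diffusive

Now let $\Lambda=1$, so that $F^k$ acts on $J$ as the reflection $u\mapsto\alpha+\beta-u$. Let $\Pi(u)$ be the point of $J$ nearest to $u$. We will use the following standard properties of the Skorokhod map.

**Lemma 7** (see [14]). *The two-sided Skorokhod map for $J$ is Lipschitz in the uniform norm on bounded time intervals. It takes Brownian motion to reflected Brownian motion. It takes the step function with initial value $z_0\in J$ and jumps $\xi_i$ to the step function with values $z_{i+1}=\Pi(z_i+\xi_i)$.*

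Consider a window that starts at layer $s$. Put $U_i=u_{s+ki}$ and
$$\xi_i=\frac1L\Big(\frac{\zeta_{s+ki}}m+\sum_{j=0}^{k-2}d^j\log\lambda\Big).$$
Define a comparison sequence by
$$\hat U_0=\Pi(U_0),\qquad\hat U_{i+1}=\Pi(\alpha+\beta-\hat U_i+\xi_i).$$

**Lemma 8.** *If the window is good and $\operatorname{dist}(U_0,J)=o(1)$, then $\max_i|U_i-\hat U_i|=o(1)$ over the window.*

**Proof.** Define $\Delta_i$ by
$$U_{i+1}=\alpha+\beta-U_i+\xi_i+\Delta_i.$$
By (9), every $U_i$ is within $o(1)$ of $J$. By (3) and (7), $\Delta_i=o(1)$ uniformly in $i$.

Fix $\eta>0$. We claim that, for large $N$, the corrections $\Delta_i$ can only push inward:
$$U_i\ge\alpha+\eta\ \Rightarrow\ \Delta_i\ge-N^{-\gamma'},\qquad U_i\le\beta-\eta\ \Rightarrow\ \Delta_i\le N^{-\gamma'}.\tag{11}$$

First suppose that $k=1$. Then $m=1$ and $\alpha+\beta=1$. With $v=v_{s+i}$, equation (2) reads
$$N^{\Delta_i}=(1+O(N^{-\gamma}))\Big(\frac{\kappa(v)}\kappa+e^{-\zeta_{s+i}}\frac{vR(v)}N\Big).$$
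The first term in the parentheses is at most $1$, and it is $1+O(N^{-\eta})$ if $U_i\ge\alpha+\eta$. The second term is positive, and it is $O(e^{\sqrt L}N^{(1+d)(U_i-\beta)})$. This gives (11).

Next suppose that $k\ge2$. Then $d>0$ and $d^{k-1}=1/m$. By (6), the first of the $k$ steps obeys the first line of (5), and the next $k-2$ steps obey its second line. If the last step also obeyed the second line, we would have $\Delta_i=O(N^{-\gamma'})$. It does so when $U_i\le\beta-\eta$, because it then starts a fixed distance above $\tau$. In all cases it obeys (4), and $G_\zeta(u)\ge du+(\log\lambda)/L$. This proves (11).

Write $E_i=|U_i-\hat U_i|$, and suppose that $U_{i+1}>\hat U_{i+1}+2\eta$. Then $U_{i+1}>\alpha+2\eta$, which forces $U_i\le\beta-\eta$, and so $\Delta_i\le N^{-\gamma'}$. Also $\hat U_{i+1}<\beta$, which implies $\hat U_{i+1}\ge\alpha+\beta-\hat U_i+\xi_i$. Subtracting gives $E_{i+1}\le E_i+N^{-\gamma'}$.

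The case $U_{i+1}<\hat U_{i+1}-2\eta$ is symmetric. Thus we always have
$$E_{i+1}\le\max\{2\eta,\ E_i+N^{-\gamma'}\}.$$
There are at most $L^3$ steps, so $\max_iE_i\le2\eta+o(1)$. Since $\eta$ was arbitrary, the lemma follows. ∎

**Proof of Theorems 3(b) and 4.** Let $z_i=\hat U_i$ for even $i$, and $z_i=\alpha+\beta-\hat U_i$ for odd $i$. Since $\Pi$ commutes with the reflection,
$$z_{i+1}=\Pi\big(z_i-(-1)^i\xi_i\big).$$
The $\xi_i$ are i.i.d. and independent of $U_0$, and their means cancel in consecutive pairs. Suppose that $z_0$ converges in distribution. By Donsker's theorem and Lemma 7, $z_{\lfloor tL^2\rfloor}$ then converges to reflected Brownian motion in $J$, with variance $\operatorname{Var}(\log S)/m^2$ per unit time.

For $m=1$ this variance is $\pi^2/2$. Take $s=\ell_0$. Then Theorem 1, Lemma 8 and (3) give the first two assertions of Theorem 4.

Now let $\ell/L^2\to\infty$. Fix $T$, and take $s=\ell-2k\lfloor TL^2/2\rfloor$. By Lemma 6, with high probability $u_s$ is within $o(1)$ of some $F^j(J)$ with $0\le j<k$. If $j\ne0$, then (9) and (3) place $u_\ell$ within $o(1)$ of the same interval, away from $J$. If $j=0$, then Lemma 8 applies.

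Consequently, the restriction to $J$ of any subsequential limit law of $u_\ell$ is a mixture of time-$T$ laws of reflected Brownian motion, and this holds for every $T$. As $T\to\infty$, these laws converge to the uniform law on $J$, uniformly in the starting point. So the restriction is a multiple of Lebesgue measure.

For $k=1$, this proves the last assertion of Theorem 4. Together with (10), it proves Theorem 3(b). ∎

### 4.3 Chaotic

Now let $\Lambda>1$, so that $m>1$ and $d>0$, and suppose that $\tau$ is not periodic. Then no orbit of $F$ visits $\tau$ twice. Let
$$\Omega=[d\tau/2,\ F(d\tau/2)+1].$$
The interior of $\Omega$ contains both $I$ and $F(\Omega)$. Splitting an orbit into excursions, we find a constant $c>0$ such that
$$\prod_{0\le j<n,\ F^j(u)\ne\tau}|F'(F^j(u))|\ \ge\ c\,\Lambda^{n/k}\qquad\text{for all }u\in\Omega,\ n\ge1.\tag{12}$$

The smooth maps $G_\zeta$ do not share this expansion, because each of them has a critical point. We handle this by discarding the probability mass that enters
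$$Z_\zeta=\{u:|G_\zeta'(u)|<d/2\},$$
and then showing that little mass is lost. The next lemma is proved in Appendix C.

**Lemma 9.** *There are constants $n$ and $B$ such that the following holds for all large $N$ and all real numbers $\zeta_1,\dots,\zeta_n\in[-\sqrt L,\sqrt L]$. Start from a density $\psi$ supported in $\Omega$, of mass at most $1$. For $j=1,\dots,n$ in turn, discard the mass in $Z_{\zeta_j}$ and push the rest forward by $G_{\zeta_j}$. The resulting density $\psi'$ is supported in $\Omega$ and satisfies*
$$\operatorname{var}\psi'\le\tfrac12\operatorname{var}\psi+B.$$
*The discarded mass is at most $B(\operatorname{var}\psi)/L$.*

To identify the limit, we will also use the following result.

**Lemma 10** ([17]). *Consider a map of a compact interval into itself with finitely many affine pieces, all of slope greater than $1$ in absolute value. Each of its absolutely continuous invariant laws is equivalent to Lebesgue measure on a finite union of closed intervals.*

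**Proof of Theorem 3(c).** Let $\ell/\log L\to\infty$, and take $n$ and $B$ from Lemma 9. With high probability, the window from $\ell-H$ to $\ell$ is good and $u_{\ell-H}\in\Omega$. By (3), $u_j$ then stays in $\Omega$ throughout the window.

*Choosing a starting layer.* Fix an integer $M$. Let $O$ be the open set of points $u<\tau$ in the interior of $\Omega$ whose first $Mn+1$ iterates differ from $\tau$. Every orbit from $\Omega$ enters $O$, since it falls below $\tau$ infinitely often and meets $\tau$ at most once.

By compactness of $\Omega$, there are a compact set $K\subset O$ and an integer $n'$ such that every such orbit enters the interior of $K$ within $n'$ steps. The same holds when each step is subject to a sufficiently small error. Let $s$ be the first layer with $s\ge\ell-H$ and $u_s\in K$. This is a stopping time, and $s\le\ell-H+n'$ with high probability.

Define
$$\hat u_{s+1}=2m-1-mu_s+\zeta_s/L,\qquad\hat u_{j+1}=G_{\zeta_j}(\hat u_j)\quad(j>s).$$
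Each $G_\zeta$ is $m$-Lipschitz. So (4), (5) and (8) give $u_\ell-\hat u_\ell\to0$ in probability.

*Bounding the density.* Condition on $\mathcal F_s$ and on $\zeta_{s+1},\dots,\zeta_\ell$, all of which may be assumed to lie in $[-\sqrt L,\sqrt L]$. On the event $|\zeta_s|\le\sqrt L$, the variable $\hat u_{s+1}$ has a density $\psi_0$ supported in $\Omega$, with mass $1-o(1)$ and $\operatorname{var}\psi_0\le CL$.

Apply Lemma 9 to successive blocks of $n$ layers. After $i$ blocks, the surviving density satisfies
$$\operatorname{var}\psi_i\le C2^{-i}L+2B.$$
For large $N$, nothing is discarded in the first $M$ blocks, because $u_s\in K$ and the sets $Z_\zeta$ shrink to $\tau$. The later blocks discard at most
$$\sum_{i=M}^{H}B\big(C2^{-i}+2B/L\big)\le2BC\,2^{-M}+o(1).$$

By (8), the surviving density after the last complete block is at most $2B+1$. Fewer than $n$ steps remain. They agree up to $o(1)$ with an iterate of $F$, and taking a preimage under $F$ multiplies Lebesgue measure by at most $2/d$. Hence, for every interval $Q$,
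$$\limsup_{N\to\infty}\Pr(u_\ell\in Q)\le(2B+1)(2/d)^n|Q|+2BC\,2^{-M}.$$
The constants do not depend on $M$. Letting $M\to\infty$ shows that every subsequential limit law has a bounded density.

*Identifying the limit.* It remains to show that $F$ has only one absolutely continuous invariant law on $I$. By (12), Lemma 10 applies to an iterate of $F$. So any such law is equivalent to Lebesgue measure on its support $\Sigma$, which is a finite union of intervals with $F(\Sigma)\subseteq\Sigma$.

The point $\tau$ lies in the interior of $\Sigma$. Otherwise every iterate of $F$ would be affine on each component of $\Sigma$, and (12) would stretch that component without bound. It follows that no two such laws are mutually singular.

If there were two different ones, the normalized positive and negative parts of their difference would be invariant, absolutely continuous and mutually singular. This contradiction completes the proof. ∎

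## 5 Rational activation functions

Two further consequences of Lemma 2 are relevant to rational functions.

### 5.1 A non-Gaussian limit with dependent nodes

For ReLU and Heaviside networks, the dependence between hidden nodes found in [18] vanishes as the width grows. With a simple pole, dependence survives in a finite limit.

**Proposition 11.** *Let $\phi$ have type $(1,0)$. Let $C_1,C_3,\dots$ be independent standard Cauchy variables, and define*
$$V_1=\sigma_w^2+\sigma_b^2,\qquad V_{\ell+2}=\lambda+\frac{\kappa}{\kappa(V_\ell)}V_\ell C_\ell^2.$$
*For fixed odd $\ell$ and fixed $n$, the vector $(h_{\ell,1},\dots,h_{\ell,n})$ converges in distribution to $\sqrt{V_\ell}\,(g_1,\dots,g_n)$, where $V_\ell,g_1,\dots,g_n$ are independent. For $\ell\ge3$, the coordinates of the limit have infinite variance, and no two of them are independent.*

**Proof.** Suppose that $v_\ell$ converges in distribution to $V_\ell$. Since $R$ is bounded, (2) shows that $v_{\ell+1}/N$ converges in distribution to $\kappa(V_\ell)S_\ell/V_\ell$. In particular $v_{\ell+1}\to\infty$ in probability, so $R(v_{\ell+1})\to\lambda$ and $\kappa(v_{\ell+1})\to\kappa$.

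A second use of (2) shows that $v_{\ell+2}$ converges in distribution to
$$\lambda+\frac{\kappa V_\ell}{\kappa(V_\ell)}\cdot\frac{S_{\ell+1}}{S_\ell}.$$
By Section 2.3, $S_{\ell+1}/S_\ell$ is distributed as the square of a standard Cauchy variable. The convergence follows by induction.

For $\ell\ge3$, the variable $V_\ell$ is non-constant and has infinite mean. The indicators of $\sqrt{V_\ell}|g_1|\le1$ and $\sqrt{V_\ell}|g_2|\le1$ have covariance $\operatorname{Var}\big(\Pr(\sqrt{V_\ell}|g_1|\le1\mid V_\ell)\big)$, which is positive. ∎

The limit does not depend on the overall strength of the poles. For example, $\phi(z)=\tanh z+\epsilon/z$ gives $V_{\ell+2}=\sigma_w^2+\sigma_b^2+V_\ell C_\ell^2$ for every $\epsilon\ne0$.

### 5.2 Linear growth

Rational functions that imitate the ReLU, such as those of [3], have $d=1$. In that case $F$ fixes every point above $\tau=(2m-1)/(m+1)$, and the exponents move on the depth scale $\log N$.

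**Proposition 12.** *If $\phi$ has type $(m,1)$, then, for every $t>0$,*
$$e_{\lfloor tL\rfloor}\to\max\{\tau,\ 2m-1+t\log\lambda\}\qquad\text{in probability.}$$

**Proof.** Assume that the first $\lfloor tL\rfloor$ layers form a good window, and fix $0<\eta<2m-1-\tau$. We have $u_2=2m-1+o(1)$. By (5), as long as $u_j\ge\tau+\eta$, each layer adds $(\log\lambda)/L+O(N^{-\gamma'})$. This settles the case $\lambda\ge1$, and it settles the case $\lambda<1$ up to the first passage below $\tau+\eta$.

After that passage, (3) shows that $u_j\ge\tau-o(1)$, and that $u_j\le\tau+\eta$ implies $u_{j+1}\le\tau+\eta+o(1)$. Above $\tau+\eta$, the sequence decreases by (5). It therefore stays within $\eta+o(1)$ of $\tau$, and $\eta$ was arbitrary. ∎

The table collects our results for a rational function whose real poles have highest order $m\ge1$.

| Type | Limits of $e_1,e_2,e_3,\dots$ | At larger depths |
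|---|---|---|
| $d=0$, $m=1$ | $0,1,0,1,\dots$ | Reflected Brownian motion on the scale $\log^2N$, then uniform on $[0,1]$ |
| $d=0$, $m\ge2$ | $0,\,2m-1,\,0,\,2m-1,\dots$ | A random layer has exponent $0$ or $2m-1$, each with probability $1/2$ |
| $d=1$ | $0,\,2m-1,\,2m-1,\dots$ | $\max\{\frac{2m-1}{m+1},\,2m-1+t\log\lambda\}$ at depth $t\log N$ |
| $d\ge2$ | $0,\,2m-1,\,(2m-1)d,\,(2m-1)d^2,\dots$ | The same geometric growth, at least to depth $o(\log\log N)$ |

## A Proof of Lemma 2

We may assume that $\delta\le1/2$. Fix $z_0>\max_j|p_j|$, and condition on the past, so that $v_\ell=v\ge\sigma_b^2$ is fixed. All estimates below are uniform in $v$. The estimate for $q_\ell$ follows from Chebyshev's inequality. We split the sum in (1) according to whether $|h_{\ell,i}|>z_0$.

*Nodes far from the poles.* Define
$$R(v)=\sigma_b^2+\sigma_w^2\,\mathbb E\big[\phi(\sqrt vg)^2\mathbf 1\{|\sqrt vg|>z_0\}\big].$$
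By Definition 1, for all $z\ne0$,
$$\big|\phi(z)^2\mathbf 1\{|z|>z_0\}-c_{\operatorname{sign}z}^2|z|^{2d}\big|\le C|z|^{2d-\delta}.$$
Taking expectations gives $R(v)=\lambda v^d(1+O(v^{-\gamma}))$ for small $\gamma$. Since $R\ge\sigma_b^2$, it follows that $R(v)\asymp v^d$.

Each summand has variance $O(v^{2d})$. So, with probability $1-O(N^{-1/2})$, the bias and these nodes together contribute $(1+O(N^{-1/4}))R(v)$ to $v_{\ell+1}$.

*The remaining nodes.* Let $Y=\phi(\sqrt vg)^2\mathbf 1\{|\sqrt vg|\le z_0\}$, and put
$$\rho=\sqrt{\frac2{\pi v}}\sum_jc_j^{1/m}e^{-p_j^2/(2v)}\asymp v^{-1/2}.$$
For large $t$, the set $\{|z|\le z_0:\phi(z)^2>t\}$ lies within $O(t^{-1/(2m)})$ of the points $p_j$. By Definition 1(b), for some $\delta'>0$, its part near $p_j$ has measure
$$\big(2c_j^{1/m}+O(t^{-\delta'})\big)t^{-1/(2m)}.$$
The functions $e^{-z^2/(2v)}$ are uniformly Lipschitz on $[-z_0,z_0]$. After decreasing $\delta'$, we therefore have
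$$\Pr(Y>t)=\rho\,t^{-1/(2m)}(1+O(t^{-\delta'}))\quad\text{for large }t,\qquad\Pr(Y>0)\le C\rho.\tag{13}$$
Decrease $\delta'$ further so that $\omega=1-\delta'$ satisfies $2m\omega>1$.

For $a\in(0,1)$, let $Q(a)=\inf\{t\ge0:\Pr(Y>t)\le a\}$. We claim that
$$\big|Q(a)-(\rho/a)^{2m}\big|\le C(\rho/a)^{2m\omega}.\tag{14}$$
For large $\rho/a$, this follows by inverting the first estimate in (13). For small $\rho/a$, the second estimate gives $Q(a)=0$. In the remaining range, $Q(a)$ is bounded by monotonicity and $\rho/a\asymp1$.

Using auxiliary randomness, write the $N$ copies of $Y$ in layer $\ell$ as the images under $Q$ of independent uniform variables. Enlarging the space once more, represent the order statistics of these variables as $\Gamma_i/\Gamma_{N+1}$, for a Poisson process $(\Gamma_i)$ independent of the past. Put $S_\ell=\sum_i\Gamma_i^{-2m}$, and let $\mathcal F_{\ell+1}$ be generated by $\mathcal F_\ell$ and all the variables used in this layer.

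Fix $\epsilon>0$ with $\epsilon\le1/4$, $2\epsilon<2m-1$ and $3\epsilon<1-\omega$. Each of the following fails with probability at most a constant times a negative power of $N$:
$$\Big|\frac{\Gamma_{N+1}}N-1\Big|\le N^{-1/4},\qquad S_\ell\ge N^{-\epsilon},\qquad\sum_i\Gamma_i^{-2m\omega}\le N^\epsilon,\qquad\sum_{i>N}\Gamma_i^{-2m}\le N^{-2\epsilon}.$$
For the first, we use Chebyshev's inequality. For the next two, we use the tail bounds of Section 2.3. For the last, we use Markov's inequality, since the mean is $O(N^{1-2m})$.

Let $P=(\rho N)^{2m}S_\ell/N$. When all four inequalities hold, (14) gives
$$\frac1N\sum_{i=1}^NQ\Big(\frac{\Gamma_i}{\Gamma_{N+1}}\Big)=(1+O(N^{-\epsilon}))P+O\big(N^{\epsilon-1}(NP/S_\ell)^\omega\big)=P+O\big(N^{-\epsilon}(1+P)\big).$$
Now $\sigma_w^2P=\kappa(v)N^{2m-1}v^{-m}S_\ell$ and $R(v)\ge\sigma_b^2$. Adding the two contributions proves (2). ∎

## B Proof of Lemma 5

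Choose $0<a<1/(2m)$. Then $|\phi|^{2a}$ is locally integrable, and $\mathbb E|\phi(\sqrt vg)|^{2a}\le Cv^{da}$ for $v\ge\sigma_b^2$. Since $t\mapsto t^a$ is subadditive, (1) gives
$$\mathbb E[v_{\ell+1}^a\mid v_\ell]\le CNv_\ell^{da}.$$
By Jensen's inequality, $\mathbb E u_{\ell+1}\le d\,\mathbb E u_\ell+C$. Because $d<1$ and $u_\ell\ge(\log\sigma_b^2)/L$, the variables $u_\ell$ are tight, uniformly in $\ell$ and $N\ge2$.

Given $\epsilon>0$, choose a bounded interval that contains each $u_j$ with probability at least $1-\epsilon$. Choose $n$ so that $F^n$ maps this interval into $I$. By (3), with high probability $u_\ell=F^n(u_{\ell-n})+o(1)$. Since $\epsilon$ was arbitrary, the lemma follows. ∎

## C Proof of Lemma 9

All limits below are uniform over $|\zeta|\le\sqrt L$. We have
$$G_\zeta'(u)=\frac{dX-m}{X+1},\qquad\text{where }X=\lambda e^{-\zeta}N^{(m+d)(u-\tau)}.$$
Thus $G_\zeta'$ increases from $-m$ to $d$, and $Z_\zeta$ is an interval of length $O(1/L)$ within $o(1)$ of $\tau$. Moreover, $G_\zeta\to F$ uniformly, and $G_\zeta'\to F'$ uniformly outside each neighborhood of $\tau$. In particular, $G_\zeta(\Omega)\subseteq\Omega$ for large $N$.

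Let $w_\zeta$ equal $0$ on $Z_\zeta$ and $1/|G_\zeta'|$ elsewhere. It is at most $2/d$, its variation is at most $8/d$, and it is monotone on each side of $Z_\zeta$. Put $T_j=G_{\zeta_j}\circ\dots\circ G_{\zeta_1}$, with $T_0$ the identity, and
$$w=\prod_{j=0}^{n-1}w_{\zeta_{j+1}}\circ T_j.$$
Then
$$\psi'(u')=\sum_{u:\,T_n(u)=u'}\psi(u)w(u).$$
Variation is unchanged by a monotone change of variable, and $w$ vanishes near every critical point of $T_n$. Therefore $\operatorname{var}\psi'\le\operatorname{var}(\psi w)$.

No orbit of $F$ meets $\tau$ twice. So, for fixed $n$, compactness lets us divide $\Omega$ into finitely many intervals $E$ of positive length, independent of $N$, such that at most one of $\bar E,F(\bar E),\dots,F^{n-1}(\bar E)$ contains $\tau$. We call the corresponding index *exceptional*.

For large $N$, the map $T_j$ is monotone on $E$ up to and including the exceptional index, and afterwards it has at most two monotone pieces. Each non-exceptional factor of $w$ therefore converges on $E$ to the corresponding constant $1/|F'|$, and its variation tends to zero. The exceptional factor is at most $2/d$, with variation at most $8/d$. By (12),
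$$\limsup_{N\to\infty}\big(\sup\nolimits_Ew+\operatorname{var}_Ew\big)\le\frac{10}{cd}\Lambda^{-n/k}.$$

Fix $n$ so that the right side is less than $1/8$. For large $N$,
$$\operatorname{var}(\psi w\mathbf 1_E)\le(\sup\nolimits_Ew)\operatorname{var}_E\psi+(\operatorname{var}_Ew+2\sup\nolimits_Ew)\sup\nolimits_E\psi\le\frac38\operatorname{var}_E\psi+\frac1{4|E|}\int_E\psi,$$
where we used $\sup_E\psi\le\operatorname{var}_E\psi+|E|^{-1}\int_E\psi$. Summing over $E$ proves the bound on $\operatorname{var}\psi'$.

Finally, on the points that survive the first $j$ steps, $T_j$ is at most $2^j$-to-one and $|T_j'|\ge(d/2)^j$. So the starting points that are discarded have Lebesgue measure at most $\sum_{j<n}(4/d)^j\,O(1/L)$. Since $\sup\psi\le\operatorname{var}\psi$, the bound on the discarded mass follows after increasing $B$. ∎
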